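\documentclass[acmsmall,nonacm]{acmart}
\usepackage{amsmath}
\newcommand{\DMD}{\mathrm{DMD}}
\newcommand{\Dcl}{D_{\mathrm{cl}}}

\begin{document}

\title{What Overwriting Buys: Data Movement Bounds for Matrix Multiplication with Limited Memory Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cost of multiplying matrices on a memory hierarchy depends on how storage is recycled. Smith, Goldfarb and Ding measured this effect with Data Movement Distance (DMD), the sum of the square roots of LRU reuse distances. They bounded recursive multiplication and Strassen's algorithm by about $N^{3.5}$ and $N^{3.4}$ without recycling, and by $N^{3.33}$ and $N^{3.23}$ with $\Theta(N^2)$ recycled locations. We study the least DMD of any division-free straight-line program that has bounded fan-in and overwrites at most $S$ locations. As in their work, first accesses are free. We show that 1) for $S=0$ the optimal exponent is exactly $2+\omega/2$, where $\omega$ is the exponent of matrix multiplication; 2) for classical programs, which sum the usual $N^3$ products and keep operands and partial sums in separate storage, the optimum is $\Theta(N^3\log N+N^{13/4}S^{-1/8})$ for every $S\ge1$; and 3) for classical programs with $S\ge N^2$, the coefficient of $N^3\ln N$ lies between $2\sqrt3\approx3.46$ and $4.28$, whereas the tight single-cache I/O bound gives only $2$. Given a multiply-add instruction, one overwritten location already allows $O(N^{3.25})$ classically and $O(N^{3.185})$ with Strassen's recursion.
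\end{abstract}

\maketitle

\section{Introduction}

On a machine with a deep memory hierarchy, fetching an operand can cost far more than multiplying it. A programmer has two ways to reduce this cost. One is to reorder the computation so that the uses of a value come close together. The other is to overwrite dead values, so that they do not push live ones away from the processor. An operation count registers neither.

Data Movement Distance (DMD) \cite{DS21} registers both. Smith, Goldfarb and Ding \cite{SGD22} applied it to six ways of multiplying $N\times N$ matrices. When every temporary gets a new location, they obtain $\Theta(N^{7/2})$ for recursive multiplication and $O(N^{2+(\log_27)/2})$ for Strassen's algorithm. When $\Theta(N^2)$ locations are recycled, their bounds fall to $O(N^{10/3})$ and about $N^{3.23}$. These results describe particular programs, and leave open how well any program can do.

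If recycling is unrestricted, earlier theory supplies the orders of growth. Summing the cache-oblivious miss bounds of Frigo et al.\ \cite{FLPR99} over all cache sizes gives $O(N^3\log N)$ for classical multiplication and $O(N^3)$ for Strassen's algorithm. The classical order is optimal in the closely related model of Aggarwal et al.\ \cite{AACS87}, and summing the tight I/O bound of \cite{SLLG17} gives a classical lower bound of $2N^3\ln N-O(N^3)$. We take these facts, together with \cite{SGD22}, as the baseline.

This paper goes past that baseline in two directions. It treats the number of overwritten locations as a resource and proves matching bounds in terms of it. For unrestricted recycling, it raises the classical lower bound by a factor $\sqrt3$ and gives a schedule whose leading term is within $24\%$ of the new bound.

\section{Main Contributions}

Let $D(N,S)$ be the least DMD of a straight-line program that multiplies $N\times N$ matrices and overwrites at most $S$ locations. Let $\Dcl(N,S)$ be the same quantity for classical programs. Section~\ref{sec:model} defines both classes. We prove the following:
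\begin{itemize}
\item Over every field, $D(N,0)=N^{2+\omega/2\pm o(1)}$ (Theorem~\ref{thm:general}). The bound $\omega<2.372$ \cite{VXXZ24} thus lowers the exponent $3.40$ of \cite{SGD22} to $3.186$, and the recent bound $\omega\le9/4$ over $\mathbb C$ \cite{OpenAI26,Li26} lowers it to $3.125$.
\item $\Dcl(N,S)=\Theta(N^3\log N+N^{13/4}S^{-1/8})$ for all $S\ge1$, and $\Dcl(N,0)=\Theta(N^{7/2})$ (Theorem~\ref{thm:tradeoff}).
\item For $S\ge N^2$, $\Dcl(N,S)$ lies between $2\sqrt3\,N^3\ln N$ and $4.28\,N^3\ln N$, up to an additive $O(N^3)$ (Theorem~\ref{thm:coefficient}).
\item With a single overwritten location, Strassen's recursion combined with classical inner products has DMD $O(N^{3.185})$ (Theorem~\ref{thm:upper}).
\end{itemize}
None of the lower bounds assumes a loop structure or a recursion, and all of them allow recomputation.

\section{Background and Motivation}

\subsection{Locality Concepts}

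A \emph{trace} is a sequence of accesses to memory locations. A \emph{reuse} is a pair of consecutive accesses to one location. It \emph{spans} these two accesses and everything between them, and its \emph{distance} is the number of distinct locations in that span. For example, the trace $xyzyx$ has two reuses, of distances $2$ and $3$.

Our traces are produced by instructions. A \emph{cut} is a boundary between instructions, and a \emph{window} is a run of consecutive instructions. A reuse is \emph{open} at a cut if its accesses lie on opposite sides. It \emph{enters} a window if only its second access is inside, and \emph{leaves} the window if only its first access is inside.

\subsection{Data Movement Distance}

\begin{definition}[Data Movement Distance \cite{DS21,SGD22}]
A reuse of distance $d$ costs $\sqrt d$. The DMD of a trace is the total cost of its reuses.
\end{definition}

The first access to a location, including a new temporary, is therefore free. Charging $O(N)$ for the first read of each input would add only $O(N^3)$ to our bounds. We use three elementary properties of DMD.

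\begin{lemma}[Open Reuses]\label{lem:open}
(a) Any $m$ reuses that are open at one cut cost at least $\frac23m^{3/2}$ in total.
(b) Suppose that $W$ instructions end by writing pairwise distinct locations, and that at least $L$ reuses are open just after each of them. Then $\DMD\ge L\sqrt W$.
\end{lemma}
\begin{proof}
(a) The reuses belong to distinct locations. Order them by second access. The $i$-th spans the second accesses of the first $i$, so it costs at least $\sqrt i$.

(b) A reuse that spans $w$ of the $W$ writes costs at least $\sqrt w\ge w/\sqrt W$. Each write is spanned by at least $L$ reuses, so the numbers $w$ sum to at least $LW$.
\end{proof}

\begin{lemma}[Charging]\label{lem:charge}
In a recursive program, charge each reuse to the innermost call containing both of its accesses. Suppose a call touches $F$ locations, subcalls included, and consists of $O(1)$ subcalls and $O(g)$ other accesses. If each subcall shares $O(g)$ locations with the rest of the call, then the call is charged $O(g\sqrt F)$.
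\end{lemma}
\begin{proof}
A charged reuse ends either outside the subcalls or at a subcall's first access to a shared location. There are $O(g)$ such reuses, and each has distance at most $F$.
\end{proof}

\begin{lemma}[Deletion]\label{lem:delete}
Deleting an access does not increase DMD.
\end{lemma}
\begin{proof}
No surviving reuse grows in distance. A new reuse arises only when two reuses, of distances $d$ and $d'$, merge. It costs at most $\sqrt{d+d'}\le\sqrt d+\sqrt{d'}$.
\end{proof}

\subsection{Programs and Overwrite Budgets}\label{sec:model}

\begin{definition}[Program]
Fix a field. A \emph{program} is a sequence of instructions $z\leftarrow f(x_1,\dots,x_q)$, where $q\le4$ and $f$ is a polynomial. An instruction reads its operands, which must hold values, and then writes $z$. Initially $2N^2$ locations hold the entries of $A$ and $B$. At the end, $N^2$ designated locations hold the entries of $C=AB$ as formal polynomials.

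A location is \emph{overwritten} if it is ever written while holding a value. The program has \emph{budget} $S$ if at most $S$ locations are overwritten.
\end{definition}

Index arithmetic is not part of the trace. The two recursive programs of \cite{SGD22} without temporary reuse have budget $0$, and their variants with temporary reuse have budget $\Theta(N^2)$.

\begin{definition}[Classical Program]
A program is \emph{classical} if its locations are permanently divided into \emph{operand locations}, which hold entries of $A$ or $B$, and \emph{accumulators}, each value of which is a sum of products $a_{ik}b_{kj}$ with a common pair $(i,j)$. An instruction either copies between locations of the same kind or has one of the forms
\[
z\leftarrow xy,\qquad z\leftarrow z'+xy,\qquad z\leftarrow z'+z'',
\]
where $x,y$ are operand locations and $z,z',z''$ are accumulators.
\end{definition}

This class allows every loop order, tiling and summation tree, as well as packing operands into buffers. We write $D(N,S)$ and $\Dcl(N,S)$ for the infimum of DMD over all programs, and over classical programs, of budget $S$.

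A \emph{scheme} is a bilinear algorithm that multiplies $b\times b$ matrices with $r$ products, where $b^2<r\le b^3$. Its \emph{exponent} is $\sigma=\log_br\in(2,3]$. The classical scheme has $(b,r)=(2,8)$ and Strassen's has $(2,7)$. We use two standard facts \cite[Chapter~15]{BCS97}: $\omega$ is the infimum of the exponents of schemes, and $N\times N$ multiplication has tensor rank at least $N^\omega$.

\section{Reuse Analysis for Arbitrary Schedules}

A lower bound over all programs cannot start from an explicit reuse distribution. We will instead take three steps:
\begin{enumerate}
\item count the reuses that must cross a cut or a window boundary,
\item bound the work that must be done while they are open,
\item convert that work into distinct locations, and so into distance.
\end{enumerate}
This section prepares the first two steps. Section~\ref{sec:dmd} carries out the third.

\subsection{Classical Programs}

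Put $T=N^3$. For each $(i,j,k)$, fix a chain of instructions that begins by forming $a_{ik}b_{kj}$ and ends with the final write of $c_{ij}$, each instruction reading the partial sum written by the one before. Call the first instruction of the chain \emph{designated}. There are exactly $T$ designated instructions. The \emph{weight} $|I|$ of a window $I$ is the number of them that it contains.

\begin{lemma}[Window Footprint]\label{lem:window}
Each window $I$ reads a set $P(I)$ of operand locations and writes a set $Q(I)$ of accumulators such that
\[
|P(I)|^2\,|Q(I)|\ge4|I|^2,\qquad |P(I)|+|Q(I)|\ge3|I|^{2/3}.
\]
In any family of disjoint windows, each location of each $P(I)$ has a reuse entering $I$, with at most $2N^2$ exceptions in total. Each location of each $Q(I)$ has a reuse leaving $I$, with at most $N^2$ exceptions in total.
\end{lemma}
\begin{proof}
Let the designated instructions of $I$ involve $n_A$ entries of $A$, $n_B$ of $B$ and $n_C$ of $C$. The Loomis--Whitney inequality \cite{LW49} says that the squared size of a finite subset of $\mathbb Z^3$ is at most the product of the sizes of its three coordinate-plane projections. Hence $n_An_Bn_C\ge|I|^2$.

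Follow each of the $n_A+n_B$ entries backward through the copies made in $I$. We reach a location that is read in $I$ and held that entry when $I$ began. These locations are distinct, and they form $P(I)$. Such a location has an entering reuse unless it is an input location first accessed in $I$.

For each of the $n_C$ pairs $(i,j)$, follow one chain that starts in $I$ to its last instruction in $I$. The location written there still holds that partial sum when $I$ ends. These locations are therefore distinct, and they form $Q(I)$. Such a location has a leaving reuse unless the instruction is the final write of $c_{ij}$.

Each input and each output causes an exception in at most one window. Both displayed inequalities follow from the inequality of arithmetic and geometric means.
\end{proof}

Now partition the whole program into windows. The reuses supplied by the lemma are all different, because no location is both an operand location and an accumulator. So the number of reuses whose accesses lie in different windows is at least
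\begin{equation}\label{eq:cross}
3\sum_I|I|^{2/3}-3N^2 .
\end{equation}

The \emph{time} of an instruction is the number of designated instructions up to and including it. The \emph{gap} $\tau$ of a reuse is the difference between the times of the instructions containing its two accesses.

\begin{lemma}[Gap Distribution]\label{lem:gap}
For every classical program and every real $t\ge1$,
\[
\sum_{\text{reuses}}\min(\tau/t,1)\ \ge\ 3T(t+1)^{-1/3}-3N^2 .
\]
A reuse of gap $\tau\ge1$ has distance at least $3(\tau-1)^{2/3}$.
\end{lemma}
\begin{proof}
Choose $\theta$ uniformly from $[0,t)$. For each integer $m$, form the window of instructions with time in $[\theta+mt,\theta+(m+1)t)$. Each weight is at most $t+1$, so $\sum_I|I|^{2/3}\ge T(t+1)^{-1/3}$. A reuse has its accesses in different windows with probability $\min(\tau/t,1)$. Taking expectations in \eqref{eq:cross} gives the first claim. For the second, the reuse spans a window of weight at least $\tau-1$, and Lemma~\ref{lem:window} applies.
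\end{proof}

\subsection{General Programs}

A general program need not form the products $a_{ik}b_{kj}$, so we measure its progress by its inputs and outputs. At a given cut, let $X_A$ and $X_B$ be the positions of the inputs whose locations have been accessed. Let $X_C$ be the positions of the outputs whose final writes have been made. Put
\[
x=\max(|X_A|,|X_B|)/N^2,\qquad z=|X_C|/N^2 .
\]
Both quantities rise from $0$ to $1$. One instruction raises $x$ by at most $5/N^2$ and $z$ by at most $1/N^2$. The next lemma is a form of Grigoriev's flow argument \cite[Chapter~10]{Savage98}.

\begin{lemma}[Live Data]\label{lem:live}
At every cut, $z\le x^2$, and at least $(x-z)N^2$ reuses are open.
\end{lemma}
\begin{proof}
A finished output depends on a whole row of $A$ and a whole column of $B$. At most $xN$ rows and $xN$ columns have been accessed in full, so $z\le x^2$.

Suppose $L$ reuses are open. Each unfinished output is a polynomial in the current contents of their $L$ locations and in the inputs not yet accessed. Substitute the identity matrix for $B$, and zero for the entries of $A$ outside $X_A$. The outputs at positions in $X_A\setminus X_C$ become distinct variables $a_{ij}$, and each is a polynomial in the same $L$ polynomials. These variables lie in the span of the linear parts of those $L$ polynomials. Thus $L\ge|X_A|-|X_C|$, and by symmetry $L\ge|X_B|-|X_C|$.
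\end{proof}

Few reuses need be open near the start or the end of a program. We must show that the arithmetic cannot be concentrated there. For sets of matrix positions $U,V,Y$, define the trilinear form
\[
M(U,V,Y)=\sum_{(i,k)\in U,\ (k,j)\in V,\ (i,j)\in Y}a_{ik}b_{kj}w_{ij}.
\]

\begin{lemma}[Work Between Cuts]\label{lem:rank}
Suppose $W$ instructions lie between two cuts. Let $H_A,H_B$ be the positions of the inputs accessed before the first cut, and $H_C$ those of the outputs unfinished at the second. Then $M(\overline{H_A},\overline{H_B},\overline{H_C})$ has rank at most $4W$, where bars denote complements.
\end{lemma}
\begin{proof}
Set the inputs in $H_A$ and $H_B$ to zero. Every value computed before the first cut becomes a constant. For a value $v$, let $v^A,v^B,v^{AB}$ be its parts of bidegree $(1,0)$, $(0,1)$ and $(1,1)$ in $(A,B)$. If $v=f(v_1,\dots,v_q)$, expanding $f$ about the constant terms of the $v_i$ gives
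\[
v^{AB}=\sum_i\alpha_iv_i^{AB}+\sum_iv_i^A\Big(\sum_j\beta_{ij}v_j^B\Big)
\]
for some scalars $\alpha_i,\beta_{ij}$. Each instruction thus introduces at most four products of a linear form in $A$ with a linear form in $B$. All outputs finished at the second cut lie in the span of these products.
\end{proof}

The missing positions can be restored by the hole-fixing method of \cite{DWZ23} and \cite[Section~7]{VXXZ24}. We include a proof of the case we need.

\begin{lemma}[Hole Fixing]\label{lem:holes}
Suppose $|H_A|,|H_B|,|H_C|\le\delta N^2$ and $M(\overline{H_A},\overline{H_B},\overline{H_C})$ has rank at most $\rho$. If $h$ is a positive integer with $(3\delta)^hN^6<1$, then $N^\omega\le3^h\rho$.
\end{lemma}
\begin{proof}
Let $U,V,Y$ be nonempty. Apply independent uniform permutations to the indices $i,j,k$. This moves the holes to sets $H_A',H_B',H_C'$ and preserves the rank bound. The sum
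\[
\frac{|U\cap H_A'|}{|U|}+\frac{|V\cap H_B'|}{|V|}+\frac{|Y\cap H_C'|}{|Y|}
\]
has expectation at most $3\delta$. Fix permutations for which it is at most $3\delta$, and write
\begin{align*}
M(U,V,Y)={}&M(U\setminus H_A',V\setminus H_B',Y\setminus H_C')+M(U\cap H_A',V,Y)\\
&+M(U\setminus H_A',V\cap H_B',Y)+M(U\setminus H_A',V\setminus H_B',Y\cap H_C').
\end{align*}
The first term has rank at most $\rho$. In each of the other three, the product of the three set sizes is at most $3\delta|U||V||Y|$. Start from the full form, where this product is $N^6$, and expand recursively. After $h$ rounds every remaining term is zero, and fewer than $3^h$ terms of rank at most $\rho$ have been produced.
\end{proof}

\section{Data Movement Distance Analyses}\label{sec:dmd}

We first construct a program for each scheme and budget. We then treat classical programs with unrestricted overwriting, classical programs with a budget, and general programs. Each derivation is the proof of the theorem that closes its subsection.

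\subsection{Recursive Multiplication on a Budget}

New temporaries lengthen the reuses near the root of a recursion. Long inner products avoid temporaries, but they lengthen the reuses near the leaves. Our program balances these two costs.

Fix a scheme with parameters $b,r,\sigma$. Constants in this subsection may depend on it. Let $s\le K\le N$ be powers of $b$. The program has four layers, and its top call is $\textsc{Fresh}(N)$.
\begin{enumerate}
\item $\textsc{Fresh}(n)$ multiplies two $n\times n$ blocks. For $n>K$ it applies the scheme, making $r$ calls to $\textsc{Fresh}(n/b)$ and writing every linear combination and intermediate sum to new locations. For $n=K$ it is $\textsc{Panel}(K)$.
\item $\textsc{Panel}(n)$ multiplies an $n\times K$ panel by a $K\times n$ panel. For $n>s$ it splits the output into $b^2$ blocks and calls $\textsc{Panel}(n/b)$ for each, without copying. For $n=s$ it calls $\textsc{Inner}(K)$, which leaves the result in one global $s\times s$ block $G$. It then copies $G$ to new locations.
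\item $\textsc{Inner}(n)$ handles an $s\times n$ by $n\times s$ product. For $n>s$ it splits the inner dimension into $b$ parts and recurses, without copying. For $n=s$ it calls $\textsc{Core}(s)$ and adds the result to $G$. The first result for each output block replaces the old contents of $G$.
\item $\textsc{Core}(n)$ multiplies two $n\times n$ blocks by applying the scheme down to scalars. All calls of size $n$ share one workspace of $O(n^2)$ locations.
\end{enumerate}
Only $G$ and the workspaces are overwritten, so the budget is $O(s^2)$. When $s=1$, we let $\textsc{Inner}(1)$ be a single multiply or multiply-add into $G$, and the budget is $1$. With the classical scheme, and separate workspace for operands and results, the program is classical.

\subsubsection{The lower layers}
Calls to $\textsc{Panel}(n)$, $\textsc{Inner}(n)$ and $\textsc{Core}(n)$ touch $O(nK)$, $O(sn)$ and $O(n^2)$ locations respectively. Apply Lemma~\ref{lem:charge} with $g=F$. Within one $K\times K$ product, the calls of size $n$ are charged at most a constant times
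\begin{align*}
\textsc{Panel}:&\quad (K/n)^2(nK)^{3/2}=K^3\sqrt{K/n} &&(s\le n\le K),\\
\textsc{Inner}:&\quad (K/s)^2(K/n)(sn)^{3/2}=K^3\sqrt{n/s} &&(s\le n\le K),\\
\textsc{Core}:&\quad (K/s)^3(s/n)^\sigma n^3=K^3(n/s)^{3-\sigma} &&(1\le n\le s).
\end{align*}
Summing over powers of $b$ gives $O(K^3(\sqrt{K/s}+\lambda))$, where $\lambda=\log N$ if $\sigma=3$ and $\lambda=1$ otherwise. There are $(N/K)^\sigma$ such products.

\subsubsection{The top layer}
Let $F(n)$ be the number of locations touched by $\textsc{Fresh}(n)$. Then $F(K)=O(K^2)$ and $F(n)\le rF(n/b)+O(n^2)$. Since $r>b^2$, we get $F(n)=O((n/K)^\sigma K^2)$.

A subcall shares only its arguments, its result and the $O(s^2)$ locations of $G$ and the workspaces. So Lemma~\ref{lem:charge} applies with $g=n^2$, and the calls of size $n$ are charged
\[
O\big((N/n)^\sigma\,n^2\,(n/K)^{\sigma/2}K\big).
\]
This grows as $n^{2-\sigma/2}$, so the term $n=N$ dominates. The top layer costs $O(N^3(N/K)^{\sigma/2-1})$.

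\subsubsection{Total DMD}
With $y=N/K$, the total is
\[
O\Big(N^3\big(y^{\sigma/2-1}+y^{\sigma-7/2}\sqrt{N/s}+\lambda\big)\Big).
\]
For $1\le S\le N^2$, choose $s=\Theta(\sqrt S)$ within the budget, taking $s=1$ when $S$ is small. Choose $y$ to be the largest power of $b$ not exceeding $(N/s)^{1/(5-\sigma)}$. Then $s\le K\le N$, and the first two terms in parentheses are both $O((N/s)^{(\sigma-2)/(10-2\sigma)})$.

For $S=0$, use the top layer alone with $K=1$, writing each scalar product to a new location. The cost is $O(N^{2+\sigma/2})$.

If $N$ is not a power of $b$, pad the matrices with zeros and remove the accesses that the zeros make unnecessary. By Lemma~\ref{lem:delete}, the bounds change only by a constant factor.

\begin{theorem}[Recursive Multiplication on a Budget]\label{thm:upper}
A scheme of exponent $\sigma$ yields a program of budget $0$ with DMD $O(N^{2+\sigma/2})$. For each $1\le S\le N^2$, it yields a program of budget $S$ with DMD
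\[
O\Big(N^3(N^2/S)^{\frac{\sigma-2}{20-4\sigma}}+\lambda N^3\Big),
\]
where $\lambda=\log N$ if $\sigma=3$ and $\lambda=1$ otherwise. The classical scheme yields classical programs.
\end{theorem}

At $S=1$ this is $O(N^{13/4})$ for the classical scheme and $O(N^{3.185})$ for Strassen's. Over $\mathbb C$, the bound $\omega\le9/4$ \cite{OpenAI26,Li26} gives $O(N^{3.046})$.

\subsection{Classical Multiplication: The Leading Coefficient}

\subsubsection{Lower bound}
For an integer $\tau\ge1$,
\[
\int_1^\infty\min(\tau/t,1)\,t^{-2/3}\,dt=\frac92\Big(\tau^{1/3}-\frac23\Big).
\]
A reuse of gap $\tau\ge1$ costs at least $\sqrt3(\tau^{1/3}-\frac23)$. For $\tau=1$, this holds because every reuse costs at least $1$. For $\tau\ge2$, it follows from Lemma~\ref{lem:gap} and $\tau^{1/3}-(\tau-1)^{1/3}\le\frac13$. Hence every reuse, including one of gap $0$, costs at least
\[
\frac{2\sqrt3}{9}\int_1^T\min(\tau/t,1)\,t^{-2/3}\,dt .
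\]
Sum over all reuses and apply Lemma~\ref{lem:gap} inside the integral. Every classical program, whatever its budget, has
\begin{align}
\DMD&\ge\frac2{\sqrt3}\int_1^T\big(T(t+1)^{-1/3}-N^2\big)t^{-2/3}\,dt\notag\\
&\ge\frac2{\sqrt3}\Big(T\ln\frac{T+1}2-3N^3\Big)\ \ge\ 2\sqrt3\,N^3\ln N-5N^3.\label{eq:log}
\end{align}

\subsubsection{A self-similar schedule}
For the upper bound, we reorder the in-place updates $c_{ij}\leftarrow c_{ij}+a_{ik}b_{kj}$. The first update of each $c_{ij}$ is a plain product. Any such ordering has budget $N^2$. We view updates as points of $\mathbb Z^3$ and locations as axis-parallel lines, so that an update touches the three lines through it.

Number the axes modulo $3$. A \emph{level-$\ell$ box} has sides $2^\ell,2^{\ell+1},2^{\ell+2}$ along axes $\ell,\ell+1,\ell+2$. A level-$(\ell+1)$ box is then a stack of eight level-$\ell$ boxes along axis $\ell$. We call these its \emph{children}.

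Let $O_0$ be any order on a level-$0$ box. The order $O_{\ell+1}$ visits the eight children in turn, alternately using translates of $O_\ell$ and of its reverse. In both $O_{\ell+1}$ and its reverse, consecutive children are traversed in opposite orders.

\subsubsection{Reuse distances}
Charge each reuse to the smallest box containing both of its accesses. Consider a box of level $\ell+1\ge4$, and put $n=2^\ell$ and $u=n^2/8$. Only lines along axis $\ell$ meet more than one child, and each of them meets all eight. So the box is charged one reuse for each such line at each of the seven junctions between children.

A child consists of eight \emph{slabs} of level $\ell-1$. Each slab consists of eight \emph{bars} of level $\ell-2$, and each bar of eight \emph{cells} of level $\ell-3$. Their sides along axes $\ell,\ell+1,\ell+2$ are
\[
\text{child: } n\times2n\times4n,\quad
\text{slab: } n\times2n\times\tfrac n2,\quad
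\text{bar: } n\times\tfrac n4\times\tfrac n2,\quad
\text{cell: } \tfrac n8\times\tfrac n4\times\tfrac n2 .
\]
Fix a junction. Moving away from it in time, number the slabs $g=0,\dots,7$ and the bars of each slab $h=0,\dots,7$. The two children are traversed in opposite orders, so translation along axis $\ell$ matches the numberings on the two sides.

Bar $(g,h)$ meets $u$ lines along axis $\ell$, and each of these lines meets every cell of the bar. The reuse on such a line therefore spans, on each side of the junction, at most $g$ slabs, $h$ further bars and one further cell. This region meets the following numbers of lines, in units of $u$:
\[
\text{axis }\ell:\ 8g+h+1,\qquad
\text{axis }\ell+1:\begin{cases}4g+\frac12&h=0\\4g+4&h>0\end{cases}\qquad
\text{axis }\ell+2:\begin{cases}2h+\frac14&g=0\\16&g>0.\end{cases}
\]
The lines along axis $\ell$ are common to both sides, and the others are counted twice. The distance is thus at most $uR(g,h)$, where for $g,h\ge1$
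\[
R(0,0)=\tfrac52,\quad R(0,h)=5h+\tfrac{19}2,\quad R(g,0)=16g+34,\quad R(g,h)=16g+h+41 .
\]

\subsubsection{Total DMD}
Direct evaluation gives $\sum_h\sqrt{R(0,h)}<39.02$. For $g\ge1$, the mean of $R(g,h)$ over $h$ is $16g+43.625$. By concavity,
\begin{align*}
\sum_{g,h}\sqrt{R(g,h)}&<39.02+8\,(7.722+8.697+9.573+10.375+11.119+11.817+12.475)\\
&<613.25 .
\end{align*}
The box holds $64n^3$ updates, so its charge per update is at most
\[
\frac{7u^{3/2}\cdot613.25}{64n^3}=\frac{7\cdot613.25}{1024\sqrt2}<2.965 .
\]

Place the $N\times N\times N$ cube in a corner of a box of level $\lceil\log_2N\rceil$, and skip the points outside the cube. Levels $0$ to $3$ are charged $O(N^3)$ in total. At each higher level, the boxes wholly inside the cube are charged at most $2.965N^3$.

At level $\ell$, there are $O(N^2/4^\ell)$ boxes partly inside the cube. Each meets $O(4^\ell)$ lines and is charged $O(8^\ell)$ by Lemma~\ref{lem:charge}. These charges sum to $O(N^3)$ over all levels. Finally, $2.965/\ln2<4.28$.

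\begin{theorem}[Classical DMD: Leading Coefficient]\label{thm:coefficient}
For every $S\ge N^2$,
\[
2\sqrt3\,N^3\ln N-5N^3\ \le\ \Dcl(N,S)\ \le\ 4.28\,N^3\ln N+O(N^3).
\]
The lower bound holds for every budget.
\end{theorem}

The lower bound also constrains miss counts. Let $q(M)$ be the number of reuses that miss in an LRU cache of size $M$. Then DMD equals the number of reuses plus $\sum_{M\ge1}(\sqrt{M+1}-\sqrt M)\,q(M)$. Consider a family of classical programs with $O(N^3)$ accesses and $O(N^2)$ locations. If $q(M)\le cN^3/\sqrt M+O(N^2)$ uniformly in $M$, then the DMD is at most $cN^3\ln N+O(N^3)$, which forces $c\ge2\sqrt3$. For one cache of known size, the optimal I/O coefficient is $2$ \cite{SLLG17}.

\subsection{Classical Multiplication: Memory Management}

We now show that Theorem~\ref{thm:upper} is optimal for classical programs. Call the instructions with time in $[T/4,3T/4]$ the \emph{middle} of the program. For $N\ge2$, the middle has weight at least $T/3$. Let $W$ be the number of distinct locations that it writes.

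\subsubsection{Many locations written}
Apply \eqref{eq:cross} to the two windows on either side of a cut. By concavity, the number of reuses open just after any instruction of the middle is at least
\[
3N^2\big((1/4)^{2/3}+(3/4)^{2/3}-1\big)\ge N^2/2 .
\]
Lemma~\ref{lem:open}(b) gives
\begin{equation}\label{eq:many}
\DMD\ge\tfrac12N^2\sqrt W .
\end{equation}
If $S=0$, then $W\ge T/3$, and the DMD is $\Omega(N^{7/2})$. If $S\ge1$ and $W\ge N^{5/2}S^{-1/4}$, then \eqref{eq:many} gives $\Omega(N^{13/4}S^{-1/8})$.

\subsubsection{Few locations written}
Now suppose $S\ge1$ and $W<N^{5/2}S^{-1/4}$. We may assume $S\le(N/48)^2$. Otherwise $N^{13/4}S^{-1/8}=O(N^3)$, and \eqref{eq:log} suffices.

Put $t=\lceil N^{1/2}S^{5/4}\rceil$. Then $t\le T/6$ and $Wt\le2TS$. The middle contains $m=\lfloor T/(3t)\rfloor\ge T/(6t)$ disjoint windows of weight $t$. A location that is never overwritten is written in at most one of them, so
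\[
\sum_I|Q(I)|\le mS+W\le13mS .
\]
Lemma~\ref{lem:window} and the convexity of $v\mapsto v^{-1/2}$ give
\[
\sum_I|P(I)|\ge\sum_I\frac{2t}{\sqrt{|Q(I)|}}\ge\frac{2mt}{\sqrt{13S}}\ge\frac{mt}{2\sqrt S}.
\]
Let $e(I)$ be the number of reuses entering $I$. Since $mt/\sqrt S\ge T/(6\sqrt S)\ge8N^2$, the same lemma gives
\[
\sum_Ie(I)\ge\frac{mt}{2\sqrt S}-2N^2\ge\frac{mt}{4\sqrt S}.
\]
The reuses entering $I$ are all open at its start, and no reuse enters two of the windows. By Lemma~\ref{lem:open}(a) and convexity,
\[
\DMD\ge\frac23\,m\Big(\frac t{4\sqrt S}\Big)^{3/2}=\Omega\big(T\,t^{1/2}S^{-3/4}\big)=\Omega\big(N^{13/4}S^{-1/8}\big).
\]
Together with \eqref{eq:log}, these bounds match Theorem~\ref{thm:upper} at $\sigma=3$. For $S>N^2$, we use the program of budget $N^2$.

\begin{theorem}[Classical DMD at Every Budget]\label{thm:tradeoff}
We have $\Dcl(N,0)=\Theta(N^{7/2})$. Uniformly for all $S\ge1$,
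\[
\Dcl(N,S)=\Theta\big(N^3\log N+N^{13/4}S^{-1/8}\big).
\]
\end{theorem}

\subsection{General Multiplication}

\subsubsection{Unrestricted overwriting}
Every program has a cut with $|x-\frac12|\le5/N^2$. By Lemma~\ref{lem:live}, at least $(x-x^2)N^2=N^2/4-O(1)$ reuses are open there. Lemma~\ref{lem:open}(a) gives $\DMD\ge(\frac1{12}-o(1))N^3$. Theorem~\ref{thm:upper}, with Strassen's scheme and $S=N^2$, matches this order.

\subsubsection{No overwriting}
Consider a program of budget $0$. Put $\varepsilon=\frac16\,2^{-\sqrt{\log_2N}}$, and let $N$ be large enough that $\varepsilon N^2\ge5$.

Take the first cut with $x\ge\varepsilon$. There $x\le2\varepsilon$, and so $z\le4\varepsilon^2\le1-\varepsilon$. Take also the last cut with $z\le1-\varepsilon$. It comes no earlier than the first, and it has $z\ge1-2\varepsilon$. Let $W$ be the number of instructions between the two.

At these cuts and all cuts between them, $x\ge\varepsilon$ and $z\le1-\varepsilon$. If $x\le1-\varepsilon/2$, then $x-z\ge x(1-x)\ge\varepsilon/4$. Otherwise $x-z\ge\varepsilon/2$. By Lemma~\ref{lem:live}, at least $\varepsilon N^2/4$ reuses are open throughout. The $W$ instructions write distinct locations, so Lemma~\ref{lem:open}(b) gives
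\begin{equation}\label{eq:general}
\DMD\ge\tfrac14\varepsilon N^2\sqrt W .
\end{equation}

By Lemma~\ref{lem:rank}, we may apply Lemma~\ref{lem:holes} with $\delta=2\varepsilon$ and $\rho=4W$. Since $3\delta=2^{-\sqrt{\log_2N}}$, the value $h=\lfloor6\sqrt{\log_2N}\rfloor+1$ is admissible. Hence $W\ge N^\omega/(4\cdot3^h)$, which we substitute into \eqref{eq:general}. The upper bound is Theorem~\ref{thm:upper} for schemes with exponent approaching $\omega$.

\begin{theorem}[DMD of General Programs]\label{thm:general}
Over every field, and for every fixed $\eta>0$,
\[
N^{2+\omega/2}\,2^{-O(\sqrt{\log N})}\ \le\ D(N,0)\ \le\ O(N^{2+\omega/2+\eta}).
\]
Moreover, $D(N,S)=\Omega(N^3)$ for every $S$, and $D(N,S)=\Theta(N^3)$ for $S\ge N^2$.
\end{theorem}

\subsection{Summary}

\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
Programs & Budget & Bound stated in \cite{SGD22} & Lower bound & Upper bound\\
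\midrule
Classical & $0$ & $13.46N^{3.5}$ & $\Omega(N^{3.5})$ & $O(N^{3.5})$\\
 & $1$ & & $\Omega(N^{3.25})$ & $O(N^{3.25})$\\
 & $\ge N^2$ & $11.85N^{3.33}$ & $3.46N^3\ln N$ & $4.28N^3\ln N$\\
\midrule
General & $0$ & $6.51N^{3.4}$ & $N^{2+\omega/2-o(1)}$ & $N^{2+\omega/2+o(1)}$\\
 & $1$ & & $\Omega(N^3)$ & $N^{3+\frac{\omega-2}{10-2\omega}+o(1)}$\\
 & $\ge N^2$ & $15.36N^{3.23}$ & $\Omega(N^3)$ & $O(N^3)$\\
\bottomrule
\end{tabular}
\caption{Leading terms of DMD by overwrite budget}\label{tab:summary}
\end{table}

Table~\ref{tab:summary} collects the bounds. Three consequences stand out:
\begin{itemize}
\item For classical programs, the first overwritten location lowers the exponent from $3.5$ to $3.25$. This is half of the reduction that unlimited overwriting achieves.
\item A classical program can reach $O(N^3\log N)$ if and only if its budget is $\Omega(N^2/\log^8N)$.
\item For general programs, forbidding overwrites costs a factor $N^{\omega/2-1\pm o(1)}$. Overwriting leaves the exponent unchanged if and only if $\omega=2$.
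\end{itemize}

\section{Related Work}

The closest work is that of Smith, Goldfarb and Ding \cite{SGD22}, who compared DMD with and without recycled temporaries. Our upper bound at budget $0$ extends their calculation for two schemes to all schemes. The new part of that result is the lower bound. Aggarwal et al.\ \cite{AACS87} studied memories in which address $x$ costs $x^\alpha$, and obtained $\Theta(N^3\log N)$ for semiring multiplication at $\alpha=1/2$. As noted in the introduction, we do not claim the orders $N^3\log N$ and $N^3$ for unrestricted overwriting as new.

Partitioning an execution to bound its I/O goes back to Hong and Kung \cite{HK81}. Irony, Toledo and Tiskin \cite{ITT04} applied the Loomis--Whitney inequality to the parts, and Smith et al.\ \cite{SLLG17} obtained the tight coefficient for one cache. Lemma~\ref{lem:gap} combines this method with the working-set relation between average footprint and reuse intervals \cite{DS72}. Grigoriev's flow was used for Strassen's algorithm by Bilardi and De Stefani \cite{BD17}. Summing live data over time, as in Lemma~\ref{lem:open}(b), is the viewpoint of cumulative memory complexity \cite{BK23}.

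Keeping an output block resident during a long inner product is the basis of write-avoiding multiplication \cite{Carson16}. Blelloch and Gu \cite{BG18} lengthen the inner dimension of a cache-oblivious recursion to trade writes for reads. The middle layers of our construction use the same idea. Those works charge writes to slow memory directly, whereas here a new location is costly because it lengthens other reuses.

Alternating the direction of traversal is also an established technique. It appears in the Peano-order multiplication of Bader and Zenger \cite{BZ06} and in sawtooth reordering \cite{ZPD26}. What we add is the choice of box shape and the bound on its DMD coefficient.

\section{Conclusion}

We have bounded the DMD of matrix multiplication over whole classes of straight-line programs, with overwriting as an explicit resource. For classical programs, the order of growth is now determined at every budget. For general programs that never overwrite, the exponent is $2+\omega/2$, so improving it is equivalent to improving $\omega$. Two gaps remain. The classical coefficient is known only to lie between $2\sqrt3$ and $4.28$. For general programs with a small positive budget, we do not know whether Theorem~\ref{thm:upper} gives the optimal exponent.

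\begin{thebibliography}{99}
\bibitem{AACS87} A. Aggarwal, B. Alpern, A. K. Chandra, and M. Snir. A model for hierarchical memory. In \emph{STOC}, 1987.
\bibitem{BZ06} M. Bader and C. Zenger. Cache oblivious matrix multiplication using an element ordering based on a Peano curve. \emph{Linear Algebra Appl.} 417, 2006.
\bibitem{BK23} P. Beame and N. Kornerup. Cumulative memory lower bounds for randomized and quantum computation. arXiv:2301.05680, 2023.
\bibitem{BD17} G. Bilardi and L. De Stefani. The I/O complexity of Strassen's matrix multiplication with recomputation. In \emph{WADS}, 2017.
\bibitem{BG18} G. Blelloch and Y. Gu. Improved parallel cache-oblivious algorithms for dynamic programming and linear algebra. arXiv:1809.09330.
\bibitem{BCS97} P. B\"urgisser, M. Clausen, and M. A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.
\bibitem{Carson16} E. Carson, J. Demmel, L. Grigori, N. Knight, P. Koanantakool, O. Schwartz, and H. V. Simhadri. Write-avoiding algorithms. In \emph{IPDPS}, 2016.
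\bibitem{DS72} P. J. Denning and S. C. Schwartz. Properties of the working-set model. \emph{Commun. ACM} 15(3), 1972.
\bibitem{DS21} C. Ding and W. Smith. Position paper on Data Movement Distance. In \emph{MEMSYS}, 2021. As cited in \cite{SGD22}.
\bibitem{DWZ23} R. Duan, H. Wu, and R. Zhou. Faster matrix multiplication via asymmetric hashing. In \emph{FOCS}, 2023. arXiv:2210.10173.
\bibitem{FLPR99} M. Frigo, C. E. Leiserson, H. Prokop, and S. Ramachandran. Cache-oblivious algorithms. In \emph{FOCS}, 1999.
\bibitem{HK81} J.-W. Hong and H. T. Kung. I/O complexity: The red-blue pebble game. In \emph{STOC}, 1981.
\bibitem{ITT04} D. Irony, S. Toledo, and A. Tiskin. Communication lower bounds for distributed-memory matrix multiplication. \emph{J. Parallel Distrib. Comput.} 64(9), 2004.
\bibitem{Li26} B. Li. Semidirect sums of tensors and the matrix multiplication exponent. arXiv:2611.04175, 2026.
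\bibitem{LW49} L. H. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. \emph{Bull. Amer. Math. Soc.} 55, 1949.
\bibitem{OpenAI26} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
\bibitem{Savage98} J. E. Savage. \emph{Models of Computation}. Addison-Wesley, 1998.
\bibitem{SLLG17} T. M. Smith, B. Lowery, J. Langou, and R. A. van de Geijn. A tight I/O lower bound for matrix multiplication. arXiv:1702.02017.
\bibitem{SGD22} W. Smith, A. Goldfarb, and C. Ding. Beyond time complexity: Data movement complexity analysis for matrix multiplication. arXiv:2203.02536, 2022.
\bibitem{VXXZ24} V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. New bounds for matrix multiplication: From alpha to omega. In \emph{SODA}, 2024. arXiv:2307.07970.
\bibitem{ZPD26} Y. Zhu, Y. Pan, and C. Ding. Sawtooth wavefront reordering: Enhanced CuTile FlashAttention on NVIDIA GB10. arXiv:2601.16032, 2026.
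\end{thebibliography}

\end{document}
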